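# The Delay-Power Tradeoff under Stationary Arrivals: A Parabolic Loynes Formula and the Limits of Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how time correlation in traffic shapes the optimal tradeoff between average delay and average power on a single link. Arrivals are bounded and stationary, data are divisible, the buffer is unlimited, and the power function is smooth and strongly convex.

Let $S_k$ be the centered arrivals in the last $k$ slots. Over an AWGN channel, the least value of backlog plus $\mu$ times excess power is at least a constant times $\mathbb E\max_k(S_k-k^2/\mu)$. Under a moment condition on the lower tail of $S_k$, a policy that sees only the queue length attains this bound within a constant factor, for all $\mu$ above an explicit level. No Markov or mixing assumption is used, and the order of the moment is sharp.

We then find, within constant factors, the best and worst tradeoffs compatible with any convex covariance that decays to zero and has small enough variance. The two extremes are attained by one arrival process and its own time reversal. For uncorrelated arrivals, the delay at excess power $\varepsilon$ can be of order $1/\varepsilon$ in one direction of time and $\log(1/\varepsilon)$ in the other. We also reduce nondegenerate i.i.d. block fading to the AWGN case and compute the delay exponents of heavy-tailed on-off sources.

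## I. Introduction

A transmitter saves power by holding data back and sending them at an even rate. The waiting that this requires depends on how the traffic fluctuates over time. Our aim is to identify the statistic of the traffic that sets the price.

Collins and Cruz [2] treated the tradeoff by dynamic programming. For inputs with short memory, Berry and Gallager [3] showed that operating within $\varepsilon$ of the minimum power requires a delay of order at least $\varepsilon^{-1/2}$. Neely [4] attained this square-root law up to a logarithm for i.i.d. inputs. Further asymptotic bounds for monotone policies appear in [5], and a linear programming approach with threshold policies appears in [6].

Zhao, Chen, Lee, and Shroff [1] extended the last approach to finite-state Markov arrivals, motivated by the correlations that Paxson and Floyd [7] measured in network traffic. Their algorithm computes the tradeoff curve of a given chain. It does not give the curve as a function of traffic statistics, and finite chains do not have the long memory reported in [7], [8].

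Their experiments also raise a question. Three arrival patterns with equal means and equal lag-one covariances produce different curves. Two of these patterns are time reversals of each other, so their covariances agree at every lag. How large can this difference be, and what determines the curve if the covariance does not?

For a server of constant rate, the backlog under stationary traffic is given by Loynes' formula [9]. Constant-rate servers with long-memory input are studied in [10], [11]. Hajek and He [12] showed that the mean backlog of an uncontrolled queue can vary widely at a fixed covariance. We are not aware of corresponding results for an optimally controlled rate.

In this work, we show that the controlled problem is governed by Loynes' formula with the line replaced by a parabola. The resulting converse holds for all bounded stationary traffic. A threshold policy matches it within a constant factor when a moment condition rules out overly frequent long silences. Bursts may be heavy-tailed. In this class, observing the arrival state, or even the entire future, improves the cost by only a constant factor.

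We next settle the role of covariance. For nonnegatively correlated traffic, it determines the tradeoff within constants if the standardized window sums have a bounded moment of some order above four. A bounded fourth moment is not enough. Without a moment condition, covariance confines the tradeoff between two explicit curves. For convex covariances that decay to zero and have small enough variance, time reversal can carry a process from one curve to the other.

Several tools come from earlier work. Matching power to backlog is a standard rule in speed scaling [14], and the Hardy–Littlewood inequality was used in that area in [13]. A drift that diverges at a boundary is used in [15] to track Brownian motion with least energy. The maximum of Brownian motion minus a parabola is studied in [17]. Pairwise independent walks with unusually small excursions are constructed in [16].

Section II gives the model. Section III proves the parabolic formula for AWGN channels, and Section IV treats covariance. Section V covers block fading, Section VI covers on-off sources, and Section VII concludes.

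## II. System Model

Time is slotted, and the unit of data is chosen so that the peak transmission rate is 1. A *traffic* is a stationary process $(a_t)_{t\in\mathbb Z}$ with values in $[0,A]$, where $A\le1$, with mean $\alpha$ and positive variance. This includes arrivals driven by a stationary Markov chain on any state space. Put
$$X_t=a_t-\alpha,\qquad S_k(t)=X_t+\dots+X_{t-k+1},\qquad S_k=S_k(0),\qquad S_0=0 .$$
We use the statistics
$$r(k)=\mathbb E X_0X_k,\qquad v(n)=\mathbb E S_n^2,\qquad V(n)=v(n)/n^2,\qquad d(n)=\mathbb E S_n^+=\mathbb E S_n^- .$$

In slot $t\ge1$ the queue length is $q_t=y_{t-1}+a_t$. The transmitter sends $s_t\in[0,\min\{q_t,1\}]$ and leaves the backlog $y_t=q_t-s_t$. With $u_t=s_t-\alpha$,
$$y_t=y_{t-1}+X_t-u_t\ge0. \tag{1}$$
A policy may start from any bounded backlog $y_0$, which can consist of filler bits. It is *causal* if each $y_t$ depends only on arrivals up to time $t$ and on independent randomness. It is *clairvoyant* if it may use any information. Policies are causal unless stated otherwise.

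Over the AWGN channel, rate $s$ costs power $P(s)$. We assume that $P$ is increasing and that $0<2c_1\le P''\le2c_2$ on $[0,1]$, as holds for the Shannon power function. Unlike in [1], rates are real numbers and the buffer is unlimited.

For a sequence $f_t$, write $\langle f\rangle=\limsup_T T^{-1}\sum_{t=1}^T\mathbb Ef_t$. The average backlog, excess power, and rate variance of a policy are
$$B=\langle y\rangle,\qquad \Delta=\langle P(s)\rangle-P(\alpha),\qquad R=\langle u^2\rangle .$$
We consider only policies with $B<\infty$. By Little's law, the mean waiting time is $B/\alpha$. The optimal tradeoff and its Lagrangian form are
$$D(\varepsilon)=\inf\{B/\alpha:\Delta\le\varepsilon\},\qquad J(\mu)=\inf\{B+\mu\Delta\}.$$
When $J(\mu)>0$, the definitions give
$$\alpha D\!\left(\frac{J(\mu)}{2\mu}\right)\ge\frac{J(\mu)}2,\qquad \alpha D\!\left(\frac{2J(\mu)}{\mu}\right)\le2J(\mu). \tag{2}$$
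Thus $J$ locates the curve within constant factors on each axis.

We write $\asymp$ for equality up to positive constant factors, and $c,C$ for positive constants that may change between lines. By (2), if $J\asymp\mu^g$ for large $\mu$, with $0<g<1$, then $D\asymp\varepsilon^{-g/(1-g)}$ for small $\varepsilon$. If $J\asymp\log\mu$, then $D\asymp\log(1/\varepsilon)$.

The backlog changes by at most 1 per slot, so $y_T^2/2\le\sum_{t\le3T}y_t$ for large $T$. Hence $\mathbb Ey_T=o(T)$, and the time average of $\mathbb Eu_t$ tends to zero. Taylor's formula at $\alpha$ then gives $c_1R\le\Delta\le c_2R$. Therefore
$$J(\mu)\asymp J_0(\mu):=\inf\{B+\mu R\}, \tag{3}$$
with constants depending only on $c_1,c_2$. We work with $J_0$. Note that $J_0(\mu)\le J_0(\lambda\mu)\le\lambda J_0(\mu)$ for $\lambda\ge1$.

## III. Optimal Delay-Power Tradeoff for AWGN Channels

We first prove a converse for every traffic. We then give a threshold policy that matches it, and finally show that the condition on the traffic is sharp.

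### A. The parabolic formula

Let $\Sigma_t$ be the cumulative sums of $X$, so that $\Sigma_t-\Sigma_{t-1}=X_t$. Define
$$W_t=\max_{k\ge0}\Big\{S_k(t)-\frac{k^2}\mu\Big\},\qquad \bar W_t=\max_{k\in\mathbb Z}\Big\{\Sigma_t-\Sigma_{t-k}-\frac{k^2}\mu\Big\},$$
and put $\Lambda(\mu)=\mathbb EW_0$ and $\bar\Lambda(\mu)=\mathbb E\bar W_0$. Since $|X_t|\le1$, only $|k|\le\mu$ matters in either maximum. For every $n$,
$$\bar\Lambda(\mu)\ge\Lambda(\mu)\ge d(n)-n^2/\mu . \tag{4}$$
In particular, $\Lambda(\mu)\ge1/\mu$ when $\mu\ge2/d(1)$.

Let $J_0^{\rm cl}$ be the infimum in (3) over clairvoyant policies.

**Theorem 1.** *For every traffic and every $\mu>0$,*
$$\Lambda(\mu)\le J_0^{\rm cl}(\mu)\le J_0(\mu).$$
*If $\mu\ge2/d(1)$, then also $\tfrac12\bar\Lambda(\mu)\le J_0^{\rm cl}(\mu)\le80\,\bar\Lambda(\mu)$.*

*Proof.* Fix any policy. For $t>\mu$, let $u_t^*$ be the largest average of $|u|$ over a window of length at most $\lceil\mu\rceil$ ending at $t$. By (1), $S_k(t)\le y_t+ku_t^*$ for $k\le\mu$. Hence
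$$W_t\le y_t+\mu (u_t^*)^2/4 .$$
The one-sided Hardy–Littlewood inequality [18] gives $\sum_{\mu<t\le T}(u_t^*)^2\le4\sum_{t\le T}u_t^2$. Averaging yields $\Lambda\le B+\mu R$.

Forward windows satisfy $\Sigma_t-\Sigma_{t+k}\le y_t+\sum_{i=1}^k|u_{t+i}|$. Adding the forward maximal function to the preceding argument gives $\bar\Lambda\le B+2\mu R$.

For the upper bound, put
$$\psi_t=\min_{k\in\mathbb Z}\{\Sigma_{t-k}+2k^2/\mu\},$$
and let $k_t$ be the least minimizer. Use $y_t=\Sigma_t-\psi_t\ge0$ and $u_t=\psi_t-\psi_{t-1}$. Each function in the minimum has increments in $[-\alpha,A-\alpha]$. So does $\psi$, and the rates are feasible.

Evaluate $\psi_t$ at the slot that is optimal for $\psi_{t-1}$, and conversely. This gives
$$|u_t|\le\frac2\mu\big(2\max\{|k_t|,|k_{t-1}|\}+1\big).$$
Thus $\mu R\le64\,\mathbb Ek_0^2/\mu+16/\mu$. Since $y_t+k_t^2/\mu\le\bar W_t$, we obtain $B+\mu R\le64\bar\Lambda+16/\mu\le80\bar\Lambda$. ∎

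### B. A threshold-based policy

A causal transmitter can smooth a burst after it arrives. It can smooth a silence only if it already holds data. The next condition therefore concerns only the lower tail of the window sums.

**Condition $\mathrm C(p,H,\kappa)$.** With $p\ge1$ and $0<H\le1$,
$$\|S_k^-\|_p\le\kappa\, d(n)\,(k/n)^H\qquad\text{for all }1\le k\le n. \tag{5}$$

Suppose that $pH>2$ and $\mu\ge2/d(1)$. Let $n$ be the largest integer with $d(n)\ge2n^2/\mu$, and put $L=d(n)$. Fix $\gamma\ge1$, depending only on $p$ and $H$, such that
$$pH-p(1-H)/\gamma>2 .$$
Define
$$U(y)=\begin{cases}-\dfrac Ln\Big(\big(L/y\big)^\gamma-1\Big),&0<y\le L,\\[2mm] 8\sqrt{(y-L)/\mu},&y\ge L.\end{cases}$$
The policy starts from $y_0=L$. In slot $t$ it solves
$$y_t+\alpha+U(y_t)=q_t\qquad\text{and sends}\qquad s_t=\alpha+U(y_t). \tag{6}$$

The function $U$ is continuous and increases strictly from $-\infty$ to $\infty$. So (6) has a unique positive solution, and the rate is an increasing function of $q_t$ alone. It exceeds $s$ exactly when $q_t$ exceeds the threshold $s+U^{-1}(s-\alpha)$.

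**Theorem 2.** *Suppose that the traffic satisfies $\mathrm C(p,H,\kappa)$ with $pH>2$. For every $\mu\ge2/d(1)$, policy (6) is feasible and has $B+\mu R\le C\Lambda(\mu)$, where $C$ depends only on $p,H,\kappa$. Consequently, on this range,*
$$J(\mu)\asymp\mathbb E\max_{k\ge0}\Big\{S_k-\frac{k^2}{\mu}\Big\}. \tag{7}$$

The proof uses the following maximal inequality.

**Lemma 1.** *Let $0<H\le1$ and $pH>1$. Suppose that $\|S_k^-\|_p\le Kk^H$ for $1\le k\le\ell$. Then there is a random variable $Z\ge0$ such that*
$$\|Z\|_p\le C(p,H)K\ell^H,\qquad -S_k\le\lceil k/\ell\rceil Z\quad\text{for all }k\ge1 .$$
*The same statement holds with $S_k$ replaced by $-S_k$.*

*Proof.* See Appendix A. ∎

*Proof of Theorem 2.* Put $u_0=U(L)=0$. Since $U$ is increasing, $X_t-u_t=y_t-y_{t-1}$ has the sign of $u_t-u_{t-1}$. So $u_t$ lies between $u_{t-1}$ and $X_t$. By induction $s_t\in[0,A]$. As $y_t>0$, the policy is feasible.

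*Backlog above $L$.* Put $w_t=y_t-L$. We claim that on every sample path
$$w_t\le\max\{W_t,\ 1/(16\mu)\}. \tag{8}$$
Suppose that $w_t>1/(16\mu)$, so that $u_t\ge2/\mu$. Let $k\ge1$ be least with $w_{t-k}\le k^2/\mu$. It exists because $w_0=0$. For $1\le i<k$ we have $u_{t-i}\ge8i/\mu$. Hence
$$\sum_{i=0}^{k-1}u_{t-i}\ge\frac{2+4k(k-1)}\mu\ge\frac{2k^2}\mu .$$
By (1), $S_k(t)\ge w_t-k^2/\mu+2k^2/\mu$, which proves (8).

Since $\mu(u_t^+)^2=64w_t^+$ and $1/\mu\le\Lambda$, it follows that
$$\mathbb E\big[y_t+\mu(u_t^+)^2\big]\le L+70\Lambda. \tag{9}$$

*Backlog below $L$.* For $z\ge2^{\gamma+1}$, put
$$x=Lz^{-1/\gamma},\qquad \nu=2^{-\gamma-1}zL/n .$$
Then $2x<L$, $x/\nu\le n$, and $U\le-\nu$ on $(0,2x]$. If $y_t\le x$, let $k$ be least with $y_{t-k}\ge2x$. By (1),
$$-S_k(t)\ge x+k\nu. \tag{10}$$

Apply Lemma 1 at time $t$, with $K=\kappa Ln^{-H}$ and $\ell=\max\{1,\lfloor x/\nu\rfloor\}$. If $x\ge\nu$, then $\nu\ge x/(2\ell)$, and (10) forces $Z\ge x/2$. If $x<\nu$, then $\ell=1$, and (10) forces $Z\ge\nu$. In both cases Markov's inequality, together with $H\le1$, gives
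$$\Pr\{(L/y_t)^\gamma\ge z\}\le C\Big(\frac Kx\Big)^p\Big(\frac x\nu\Big)^{pH}\le Cz^{-pH+p(1-H)/\gamma}.$$
By the choice of $\gamma$, $\mathbb E(L/y_t)^{2\gamma}\le C$ uniformly in $t$. Therefore
$$\mathbb E(u_t^-)^2\le CL^2/n^2. \tag{11}$$

*Total cost.* By (4) and the choice of $n$, $L\le2\Lambda$. By (5) and the maximality of $n$,
$$L\le\|S_n^-\|_p\le\kappa d(n+1)\le8\kappa n^2/\mu .$$
So $\mu L^2/n^2\le16\kappa\Lambda$. Combining this with (9) and (11) proves the upper bound. Theorem 1 and (3) then give (7). ∎

The number of states and the mixing time of a Markov source enter the constant only through (5). For ergodic traffic, $\alpha$, $d(n)$, and $\Lambda(\mu)$ are time averages along a single trace.

### C. Sharpness of the moment condition

The hypothesis $pH>2$ cannot be replaced by $pH\ge2$, even if the moment bound is imposed on both tails.

**Theorem 3.** *Let $1/2\le H<1$ and $p=2/H$. There is a mixing traffic with $\|S_n\|_1\asymp\|S_n\|_p\asymp n^H$, which therefore satisfies $\mathrm C(p,H,\kappa)$ for some $\kappa$, such that*
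$$J_0(\mu)\ge c\,(\log\mu)^{1/(p-1)}\Lambda(\mu)$$
*along a sequence $\mu\to\infty$. For $H=1/2$, the arrivals are uncorrelated.*

*Proof.* See Appendix C. ∎

## IV. What the Covariance Determines

We first identify traffic whose tradeoff follows from its covariance. We then find the full range of tradeoffs compatible with a given covariance.

### A. Traffic with light tails

**Theorem 4.** *Let $0<H\le1$ and $pH>2$. Suppose that, for all $1\le k\le n$,*
$$\|S_n\|_p\le\kappa\sqrt{v(n)},\qquad v(k)\le\kappa\, v(n)(k/n)^{2H}.$$
*Then, for all $n\ge1$,*
$$J_0\big(n^2/\sqrt{v(n)}\big)\asymp\sqrt{v(n)},$$
*with constants depending only on $p,H,\kappa$.*

*Proof.* Hölder's inequality gives $d(n)\asymp\sqrt{v(n)}$, so (5) holds with a new constant.

Whenever $\|S_k^+\|_p\le Kk^H$ for $k\le n$, with $p\ge2$ and $pH>1$, Lemma 1 gives $S_k\le(1+k/n)Z$. Hence
$$\Lambda(\mu)\le\mathbb E\Big[Z+\frac{\mu Z^2}{4n^2}\Big]\le C\big(Kn^H+\mu K^2n^{2H-2}\big). \tag{12}$$
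Here we may take $Kn^H=C\sqrt{v(n)}$.

Choose $\mu=2n^2/d(n)$. This is at least $2/d(1)$ because $d(n)\le n\,d(1)$. By (4) and (12), $\Lambda(\mu)\asymp\sqrt{v(n)}$. Theorem 2 and the scaling property of $J_0$ finish the proof. ∎

By (2), the curve passes within constant factors of the points
$$(\text{excess power},\ \text{backlog})=\big(v(n)/n^2,\ \sqrt{v(n)}\big),\qquad n=1,2,\dots$$

If all covariances are nonnegative, then $v(n)/n$ is nondecreasing. We may then take $H=1/2$, and any $p>4$ suffices. Theorem 3 shows that $p=4$ does not. As one consequence of Theorem 4, every six-wise independent traffic has $D(\varepsilon)\asymp\varepsilon^{-1/2}$, since its window sums have the same first six moments as in the i.i.d. case.

### B. The best and worst traffic with a given covariance

The following two functions depend only on the covariance:
$$\underline J(\mu)=\sum_{1\le k\le\mu}V(k),\qquad \overline J(\mu)=\min_{n\ge1}\{n-1+\mu V(n)\}.$$

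**Theorem 5.**

1. *Every traffic satisfies $\underline J(\mu)/8\le J_0(\mu)\le\overline J(\mu)$ for all $\mu\ge1$.*

2. *Let $0<\alpha<A\le1$ and $\eta=\min\{\alpha,A-\alpha\}$. Let $(r(k))_{k\ge0}$ be any convex sequence tending to zero with $0<r(0)\le\eta^2/16$. There is a mixing traffic $(a_t)$ in $[0,A]$, with mean $\alpha$ and covariance exactly $r$, such that for all $\mu\ge1$*
$$J_0(\mu)\ge c\,\overline J(\mu)\ \text{ for }(a_t),\qquad J_0(\mu)\le C\,\underline J(\mu)\ \text{ for }(a_{-t}).$$
*The constants depend only on $\eta$.*

*Proof.* The moving average $s_t=(a_t+\dots+a_{t-n+1})/n$ has $B=\alpha(n-1)/2$ and $R=V(n)$. This proves the upper bound in part 1.

For any policy, $|y_t-y_{t-k}|\le\min\{k,\max\{y_t,y_{t-k}\}\}$. By (1),
$$\frac{S_k(t)^2}{k^2}\le2\min\Big\{\frac{y_t}k,1\Big\}^2+2\min\Big\{\frac{y_{t-k}}k,1\Big\}^2+\frac2k\sum_{i=0}^{k-1}u_{t-i}^2 .$$
Take expectations, average over $t$, and sum over $k\le\mu$. Since $\sum_{k\ge1}\min\{y/k,1\}^2\le2y$, we get $\underline J(\mu)\le8B+2\mu R$.

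Part 2 is proved in Appendix D. ∎

Part 2 covers uncorrelated, geometrically decaying, and power-law covariances. In the uncorrelated case, $\underline J\asymp\log\mu$ and $\overline J\asymp\sqrt\mu$ for large $\mu$. The traffic and its reversal then have
$$D(\varepsilon)\asymp1/\varepsilon\qquad\text{and}\qquad D(\varepsilon)\asymp\log(1/\varepsilon),$$
respectively, while i.i.d. traffic with the same covariance has $D(\varepsilon)\asymp\varepsilon^{-1/2}$.

The difference observed in [1] can thus be exponential. Reversal also preserves the distribution of each $S_n$. So no formula based only on these distributions can describe the tradeoff of all traffic.

## V. Optimal Delay-Power Tradeoff for Block Fading Channels

Let the channel states $h_t$ be i.i.d. on a finite set, with each state having positive probability. They are independent of the arrivals, and $h_t$ is known to the transmitter in slot $t$. Each power function $P_h$ satisfies the assumptions of Section II.

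For $\nu\in[0,1]$, let $\sigma_h(\nu)\in[0,1]$ be the water-filling rates. They minimize $\mathbb EP_h(\sigma_h)$ subject to $\mathbb E\sigma_h=\nu$. Excess power is now measured above $\mathbb EP_h(\sigma_h(\alpha))$, and $J^{\rm f}(\mu)$ denotes the least value of $B+\mu\Delta$.

**Theorem 6.** *Suppose that the rates $\sigma_h(\alpha)$ are not all equal and that at least one lies in $(0,1)$. Then, for every traffic with mean $\alpha$ and every $\mu\ge\mu_0$,*
$$J^{\rm f}(\mu)\asymp J_0(\mu)+\mu^{1/3}.$$
*The constants and $\mu_0$ depend only on $\alpha$ and the channel. In particular, under the hypotheses of Theorem 2, $J^{\rm f}(\mu)\asymp\Lambda(\mu)+\mu^{1/3}$ for large $\mu$.*

*Proof.* Let $\lambda$ be a multiplier for the water-filling problem at $\alpha$. Let $f_h(s)$ be $P_h(s)-\lambda s$ minus its minimum on $[0,1]$. As in Section II, $\Delta=\langle f_h(s)\rangle$. Moreover,
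$$f_h(s)\ge c_1(s-\sigma_h(\alpha))^2,\qquad \mathbb Ef_h(\sigma_h(\nu))\le C(\nu-\alpha)^2. \tag{13}$$
The first bound is strong convexity. For the second, when $\nu$ is near $\alpha$, compare with changing only a rate that lies in $(0,1)$. For other $\nu$, use that $f_h$ is bounded.

*Converse.* Given a fading policy, average $s_t$ and $y_t$ conditionally on the arrival sequence. The result is a causal AWGN policy with the same $B$. By Jensen's inequality and (13), its rate variance is at most $\Delta/c_1$. So $J^{\rm f}\ge cJ_0$.

The first inequality of Theorem 1 uses only (1), stationarity, and $|X_t|\le1$. Apply it with $X_t=a_t-\sigma_{h_t}(\alpha)$ and $u_t=s_t-\sigma_{h_t}(\alpha)$. Jensen's inequality conditional on the channel gives $d(n)\ge c\sqrt n$ for this process. Taking $n$ to be a small multiple of $\mu^{2/3}$ in (4) gives $J^{\rm f}\ge c\mu^{1/3}$.

*Achievability.* Run any AWGN policy virtually, with averages $B$ and $R$. Feed its output $\nu_t$ into a second queue, $z_t=z_{t-1}+\nu_t-s_t$. Put
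$$\delta=\min\{\alpha,1-\alpha\},\qquad m=12/\delta,\qquad L=\mu^{1/3},\qquad G(z)=-\log z-\log(2L-z).$$
Take $\mu_0$ so that $L\ge m+2$, and start from $z_0=L$. With $b=-6G'(z_{t-1})$, choose the rate as follows.

1. If $|\nu_t-\alpha|>\delta/2$, send $s_t=\nu_t$.
2. Otherwise, if $z_{t-1}$ is within 1 of an endpoint of $[m,2L-m]$, send $s_t=\nu_t-b$.
3. Otherwise, send $s_t=\sigma_{h_t}(\nu_t-b)$.

On this interval $|b|\le\delta/2$, and $b$ points toward $L$. So the rates lie in $[0,1]$ and $z_t$ stays in the interval.

In cases 2 and 3, the increment of $z$ has conditional mean $b$ and absolute value at most 1. Along such an increment, $G''$ grows by a factor of at most 4. Also $(G')^2\ge G''/2-2/L^2$. The conditional mean increment of $G(z)$ is therefore at most
$$-6(G')^2+2G''\le-G''+12/L^2,$$
with derivatives evaluated at $z_{t-1}$. In case 1, $z$ does not move. Since $G$ is bounded on the interval, summing gives
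$$\big\langle G''\,\mathbf 1\{\text{case 2 or 3}\}\big\rangle\le12/L^2 .$$

In case 1, the loss $f_{h_t}(s_t)$ is at most $C(\nu_t-\alpha)^2$. In case 2, it is at most $CG''$, because $G''\ge(m+1)^{-2}$. In case 3, its conditional mean is at most $C(\nu_t-\alpha)^2+CG''$, by (13) and $b^2\le36G''$.

Thus $\Delta\le C(R+L^{-2})$, and the total backlog is at most $B+2L$. Taking the infimum over AWGN policies completes the proof. ∎

## VI. Results for Heavy-Tailed On-Off Sources

We now evaluate the tradeoff for a standard model of long-memory traffic [8]. The source is stationary and alternates between independent ON periods, during which $a_t=A$, and OFF periods, during which $a_t=0$. The OFF lengths are geometric. The ON lengths $\tau$ satisfy
$$\Pr\{\tau>k\}\sim c\,k^{-\beta},\qquad1<\beta<2 .$$
This source is driven by a Markov chain with countably many states. Its complement $A-a_t$ has the same covariance, and has heavy-tailed silences.

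**Theorem 7.** *The on-off source has $v(n)\asymp n^{3-\beta}$. Over the AWGN channel, as $\varepsilon\to0$,*
$$D(\varepsilon)\asymp\begin{cases}\varepsilon^{-1/(2\beta-2)},&3/2<\beta<2,\\ \varepsilon^{-(2-\beta)/(\beta-1)},&1<\beta<3/2.\end{cases}$$
*Its complement has $D(\varepsilon)\asymp\varepsilon^{-1/(\beta-1)}$ for all $1<\beta<2$.*

*Proof.* See Appendix E. ∎

The table collects the orders of $D(\varepsilon)$ for $v(n)\asymp n^{2H}$. The first and last rows use the uncorrelated covariance or $r(k)\propto(1+k)^{2H-2}$, with variance as in Theorem 5. The on-off rows use $\beta=3-2H$.

| Traffic | $H=1/2$ | $1/2<H<1$ |
|---|---|---|
| Best for the covariance | $\log(1/\varepsilon)$ | $\varepsilon^{-(2H-1)/(2-2H)}$ |
| Heavy ON periods, $H>3/4$ | | $\varepsilon^{-(2H-1)/(2-2H)}$ |
| Heavy ON periods, $H<3/4$ | | $\varepsilon^{-1/(4-4H)}$ |
| Light tails (Theorem 4) | $\varepsilon^{-1/2}$ | $\varepsilon^{-H/(2-2H)}$ |
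| Heavy OFF periods | | $\varepsilon^{-1/(2-2H)}$ |
| Worst for the covariance | $\varepsilon^{-1}$ | $\varepsilon^{-1/(2-2H)}$ |

For $H>3/4$, an ordinary on-off source and its complement already reach the two extremes. Their delays differ by a factor of order $1/\varepsilon$.

## VII. Conclusion

Under a sharp moment condition on traffic deficits, the optimal delay-power tradeoff is given within constant factors by a parabolic version of Loynes' formula. A queue-length threshold policy attains it. Covariance determines the tradeoff for traffic with sufficiently light tails. In general it gives only two bounding curves, and time reversal can span the whole distance between them.

We have not optimized the constants. A formula for the causal tradeoff of traffic that violates the moment condition remains open, as does the corresponding theory for finite rate sets.

## Appendix A: Proof of Lemma 1

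Put $Z_i=\max_{j\le\ell}S_j(-i\ell)^-$ for $i\ge0$. A window of length $j\le\ell$ ending at time 0 is a union of aligned dyadic blocks, with at most one block of each length. There are at most $\ell/2^b$ possible blocks of length $2^b$. Since $H>1/p$,
$$\|Z_0\|_p\le\sum_{2^b\le\ell}(\ell/2^b)^{1/p}K2^{bH}\le CK\ell^H .$$

Let $Z=\sup_{N\ge1}N^{-1}\sum_{i<N}Z_i$. The sequence $(Z_i)$ is stationary, so Wiener's dominated ergodic theorem [19] gives $\|Z\|_p\le\frac p{p-1}\|Z_0\|_p$. Splitting a window of length $k$ into $\lceil k/\ell\rceil$ pieces gives $-S_k\le\lceil k/\ell\rceil Z$. ∎

## Appendix B: Pulse Trains

This construction is used for Theorems 3 and 5.

Fix numbers $\theta_m\ge0$, $m\ge1$, with $\theta=\sum_m\theta_m\le1/4$. A *pulse* $I=(t,m)$ occupies the slots $t,\dots,t+2m-1$. Its shape $\chi_I$ is $-1$ on the first half, $+1$ on the second half, and zero elsewhere. Order the pulses by starting time, breaking ties by $m$.

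Give the pulses independent Bernoulli marks $\xi_I$ with means $\pi_m=\theta_m/(2m)$. Put $e_I=1$ if no marked pulse preceding $I$ contains the first slot of $I$, and $e_I=0$ otherwise. Call $I$ *accepted* if $e_I\xi_I=1$. Accepted pulses are disjoint.

A union bound gives $(1-\pi_m)\mathbb Ee_I\ge1-\theta\ge3/4$. Define
$$b_m=\big((1-\pi_m)\mathbb Ee_I\big)^{-1/2}\in[1,2/\sqrt3],\qquad Y_t=\sum_Ib_me_I(\xi_I-\pi_m)\chi_I(t).$$
We call $Y$ a *train*. It has mean zero. It is a stationary function of an i.i.d. sequence, and hence mixing. Its value at time $t$ depends only on marks of pulses that start by time $t$. We need three further properties.

*Size.* We have
$$|Y_t|\le Q_t:=\sum_{I\ni t}b_me_I(\xi_I+\pi_m)\le\tfrac2{\sqrt3}\big(\mathbf 1\{t\text{ lies in an accepted pulse}\}+\theta\big).$$
So $Q_t\le3/2$ and $\|Q_t\|_p\le3\theta^{1/p}$. On the first half of an accepted pulse, $Y_t\le-1+2\theta/\sqrt3\le-1/2$.

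*Window sums.* The sum of $\chi_I$ over a window of length $n$ vanishes unless $I$ contains the first or last slot of the window. Its absolute value is at most $\min\{m,n\}$.

*Covariance.* Each $\xi_I$ is independent of $e_I$ and of all preceding marks. The coefficients of different pulses are therefore orthogonal, and the coefficient of $I$ has variance $\pi_m$. With $T_m(k)=(1-|k|/m)^+$, this gives
$$\mathbb EY_0Y_k=\sum_m\theta_m\rho_m(k),\qquad \rho_m=2T_m-T_{2m}.$$
Telescoping yields
$$T_m=\sum_{i\ge0}2^{-i-1}\rho_{2^im}. \tag{14}$$
Let $V_m(n)\ge0$ be the variance of an $n$-slot average under the covariance $\rho_m$. Since $\rho_m(k)=1-3k/(2m)$ for $0\le k\le m$,
$$V_m(n)=1-\frac{n^2-1}{2mn}\ge\frac12\qquad(n\le m). \tag{15}$$

**Lemma 2.** *Let the centered arrivals be $X=\sum_j\omega_jY^{(j)}$. Here the $Y^{(j)}$ are independent trains with parameters $\theta_{j,m}$, and the amplitudes $\omega_j>0$ are summable. Let $\mathcal M$ be a finite set of pairs $(j,m)$ with $\sum_{\mathcal M}\theta_{j,m}\le1$. If a causal policy has $B\le\omega_jm/8$ for every $(j,m)\in\mathcal M$, then*
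$$R\ge\frac1{64}\sum_{\mathcal M}\omega_j^2\theta_{j,m}.$$

*Proof.* Put $\Gamma=\frac12\sum_{\mathcal M}\omega_j^2\theta_{j,m}$. Let $g_t$ be the sum of $\omega_j$ over the accepted pulses of types in $\mathcal M$ whose first half contains $t$. Disjointness within a train, independence between trains, and the Cauchy–Schwarz inequality give
$$\mathbb Eg_t^2\le\Gamma+\Big(\tfrac12\sum_{\mathcal M}\omega_j\theta_{j,m}\Big)^2\le2\Gamma .$$

Consider a pulse of type $(j,m)$ that starts at $t\ge1$, with first half $F$. By (1),
$$-\sum_{i\in F}u_i\ge-\sum_{i\in F}X_i-y_{t-1}.$$
The pulse is accepted with probability at least $3\pi_{j,m}/4$. On that event, its own train contributes at least $\omega_jm/2$ to the right side. The other trains are independent of the event and have mean zero. By causality, the mark is independent of $y_{t-1}$. Therefore
$$\mathbb E\Big[-\mathbf 1\{\text{accepted}\}\sum_{i\in F}u_i\Big]\ge\pi_{j,m}\Big(\tfrac38\omega_jm-\mathbb Ey_{t-1}\Big).$$

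Multiply by $\omega_j$, sum over $\mathcal M$ and over $1\le t\le T$, and divide by $T$. The lower limit of the right side is at least $\Gamma/4$. The pulse lengths in $\mathcal M$ are bounded, so Cauchy–Schwarz bounds the upper limit of the left side by $\sqrt{2\Gamma R}$. Hence $R\ge\Gamma/32$. ∎

## Appendix C: Proof of Theorem 3

Fix $1<b<b'<1/H$. Let $\mathcal M_i$ be the set of powers of two in $[M_i^{b},M_i^{b'}]$. Choose $M_i\to\infty$ so fast that these sets are nonempty and disjoint and $\sum_iM_i^{1-b}<\infty$. Then $K_i:=|\mathcal M_i|\asymp\log M_i$.

We add independent trains, each using a single pulse length. Let $\sigma>0$. For each $m\in\mathcal M_i$, take a train with amplitude and parameter
$$\omega'_m=\sigma M_i/m,\qquad\theta'_m=\tfrac18\,(m^H/M_i)^p .$$
Since $pH=2$, $p>2$, and $M_i\ge m^H$,
$$(\omega'_m)^2\theta'_m=\tfrac18\sigma^2M_i^{2-p}\le\tfrac18\sigma^2m^{2H-2}. \tag{16}$$
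For every power of two $m$, take one more train with parameter $1/4$. Choose its amplitude $\omega_m\le\sigma m^{H-1}$ so that the total variance at length $m$ is $\sigma^2m^{2H-2}/4$.

The amplitudes are summable. For small $\sigma$, adding any fixed $\alpha\in(0,A)$ to the sum therefore gives a mixing traffic. Its covariance is
$$\frac{\sigma^2}4\sum_{m=1,2,4,\dots}m^{2H-2}\rho_m .$$
For $H=1/2$, this equals $(\sigma^2/2)T_1$ by (14), so the arrivals are uncorrelated.

Each train of length $m$ has $\omega\theta^{1/p}\le\sigma m^{H-1}$. The size and window bounds of Appendix B give
$$\|S_n\|_p\le C\sum_{m=1,2,4,\dots}m^{H-1}\min\{m,n\}\le Cn^H .$$
Using (15) at the power of two in $[n,2n)$ gives $v(n)\ge cn^{2H}$. Hölder's inequality then gives $\|S_n\|_1\ge cn^H$. Taking $n=\lceil\mu^{1/(2-H)}\rceil$ in (12), we obtain, for $\mu\ge1$,
$$\Lambda(\mu)\le C\mu^{H/(2-H)}=C\mu^{1/(p-1)} .$$

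Apply Lemma 2 to the primed trains with $m\in\mathcal M_i$. Their parameters form a geometric sequence with sum below 1. By (16), every causal policy has
$$B>\sigma M_i/8\qquad\text{or}\qquad R\ge\sigma^2K_iM_i^{2-p}/512 .$$
At $\mu_i=M_i^{p-1}/K_i$, it follows that $J_0(\mu_i)\ge cM_i$, whereas $\Lambda(\mu_i)\le CM_iK_i^{-1/(p-1)}$. Since $K_i\asymp\log\mu_i$ for large $i$, the theorem follows. ∎

## Appendix D: Proof of Part 2 of Theorem 5

*Construction.* A convex sequence tending to zero has the representation
$$r=\sum_{\ell\ge1}w_\ell T_\ell,\qquad w_\ell=\ell\big(r(\ell-1)-2r(\ell)+r(\ell+1)\big)\ge0 .$$
By (14), $r=\sum_m\phi_m\rho_m$, where
$$\phi_m=\sum_{i,\ell:\ 2^i\ell=m}2^{-i-1}w_\ell,\qquad\sum_m\phi_m=r(0).$$
Put $\omega=\eta/2$ and $\theta_m=\phi_m/\omega^2$, so that $\sum_m\theta_m\le1/4$. Let $Y$ be the corresponding train. Then $a_t=\alpha+\omega Y_t$ lies in $[0,A]$ and has covariance $r$.

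*The forward direction.* Under the covariance $T_\ell$, an $n$-slot average has variance at most $\min\{1,\ell/n\}$. Hence
$$V(n)\le\sum_\ell w_\ell\min\{1,\ell/n\}\le2\sum_{m\ge n}\phi_m .$$
Given a causal policy, take $n=\max\{1,\lceil8B/\omega\rceil\}$. Apply Lemma 2 to the lengths $n\le m\le N$, and let $N\to\infty$. This gives $R\ge V(n)/128$. Thus
$$\overline J(\mu)\le n-1+\mu V(n)\le8B/\omega+128\mu R .$$

*The reversed direction.* In this part, $X_t$ and $S_k(t)$ refer to the reversed traffic. Put $M_j(t)=\max_{0\le k\le j}S_k(t)$ and $n=\lfloor\mu\rfloor$. Use the causal policy $y_t=M_n(t)$. Its rate deviation $u_t$ is the increment of $\min_{0\le k\le n}\Sigma_{t-k}$. It therefore lies in $[-\alpha,A-\alpha]$, and the policy is feasible.

The recursion $M_j(t)=(X_t+M_{j-1}(t-1))^+$ shows that $\mathbb E(M_j-M_{j-1})$ is nonincreasing in $j$. It also gives
$$u_t\le M_n(t-1)-M_{n-1}(t-1).$$
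So $\mathbb Eu_t^+\le B/n$. Since $\mathbb Eu_t=0$ and $|u_t|\le1$, we get $R\le2B/n$. Hence $B+\mu R\le5B$.

It remains to bound
$$B=\omega\,\mathbb E\max_{0\le k\le n}(Y_0+\dots+Y_{k-1}).$$
Split each coefficient of $Y$ into the terms $b_me_I\xi_I$ and $-b_me_I\pi_m$. An accepted pulse that starts at or after time 0 makes a nonpositive contribution to every partial sum, because its negative half comes first. Slot 0 lies in an accepted pulse of half-length $m$ with probability at most $\theta_m$, and such a pulse contributes at most $b_m\min\{m,n\}$.

By the window bound, the terms $-b_me_I\pi_m\chi_I$ contribute at most $2\sum_mb_m\theta_m\min\{m,n\}$, uniformly in $k\le n$. Using (15), we conclude that
$$B\le\frac4\omega\sum_m\phi_m\min\{m,n\}\le\frac8\omega\sum_{k\le n}V(k)=\frac8\omega\,\underline J(\mu).\qquad∎$$

## Appendix E: Proof of Theorem 7

The source has the same law in both directions of time. We may therefore read $S_k$ as the forward sum starting at slot 1.

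A cycle is an ON period followed by an OFF period. Let $N$ and $N'$ be the remaining OFF and ON times of the cycle containing slot 1. Then $N$ has a geometric tail, and $\Pr\{N'\ge x\}\asymp x^{1-\beta}$ for $x\ge1$.

Let $\tau_i$ be the ON length of the $i$th later cycle, and let $Y_i$ be the sum of $X$ over that cycle. The $Y_i$ are i.i.d. with mean zero. Their lower tail is exponentially small, and their upper tail is asymptotic to a multiple of $x^{-\beta}$. With $F_j=Y_1+\dots+Y_j$ and $F_0=0$, we have, for $k\le n$,
$$-N+\min_{0\le j\le n}F_j\ \le\ S_k\ \le\ N'+\max_{0\le j\le n}F_j+\max_{i\le n}\tau_i. \tag{17}$$

*Lower tail.* For small $\lambda>0$, $\mathbb Ee^{-\lambda Y_1}\le1+C\lambda^\beta$. Doob's inequality, with $\lambda$ a small multiple of $n^{-1/\beta}$, and (17) give
$$\Pr\{S_n^->x\}\le C\exp(-cx/n^{1/\beta}).$$
Hence $\|S_n^-\|_p\le C_pn^{1/\beta}$ for every $p$.

*Upper tail.* Truncate the $Y_i$ at $x$. The truncated variables have mean $O(x^{1-\beta})$ and variance $O(x^{2-\beta})$. A union bound and Kolmogorov's inequality give
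$$\Pr\{\max_{j\le n}|F_j|>x\}\le Cnx^{-\beta}. \tag{18}$$
Since $S_k\le n$ for $k\le n$, and $x^{1-\beta}\le nx^{-\beta}$ for $x\le n$, (17) yields
$$\Pr\{\max_{k\le n}S_k>x\}\le Cnx^{-\beta}. \tag{19}$$

Integrating the two tails gives $v(n)\le Cn^{3-\beta}$. The source is ON throughout $n$ given slots with probability of order $n^{1-\beta}$. This gives the matching lower bound on $v(n)$, and shows that $d(n)>0$ for every $n$.

*Condition (5).* Let $\nu$ be the number of cycles per slot. The number of cycles completed by time $n$ is $\nu n+o(n)$ in probability, and the partial cycles at the two ends are tight. By (18), $S_n-F_{\lfloor\nu n\rfloor}=o(n^{1/\beta})$ in probability.

By the stable limit theorem [20, Ch. XVII], $F_j/j^{1/\beta}$ converges in law to a nondegenerate stable variable. Hence $d(n)\ge cn^{1/\beta}$. So (5) holds with exponent $1/\beta$ and any $p>2\beta$, and Theorem 2 applies.

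*Evaluation of $\Lambda$.* Let $x,\mu\ge1$ and $n_0=\lceil\sqrt{\mu x}\rceil$. If $W_0>x$, then $\max_{k\le2^in_0}S_k>4^{i-1}x$ for some $i\ge0$. Summing (19) over $i$ gives
$$\Pr\{W_0>x\}\le C\mu^{1/2}x^{1/2-\beta}.$$
Also $W_0\le\mu/4$. Integration gives $\Lambda\le C\mu^{1/(2\beta-1)}$ for $\beta>3/2$, and $\Lambda\le C\mu^{2-\beta}$ for $\beta<3/2$.

For large $\mu$, the first bound is matched by (4), with $n$ a small multiple of $\mu^{\beta/(2\beta-1)}$. The second is matched by the event that the source is ON throughout $\lfloor(A-\alpha)\mu/2\rfloor$ slots. Now (7) and (2) give the stated orders of $D$.

*The complement.* Its mean is $\alpha'=A-\alpha$. The moving average has $B\le n$ and $R\le Cn^{1-\beta}$, which proves the upper bound on $D$.

For the lower bound, let $g_t$ indicate that $t$ is among the first $m$ slots of a silence of length at least $m$. With $p_m=\Pr\{\tau\ge m\}$, we have $\mathbb Eg_t^2=\nu mp_m$. The length of a silence is independent of the backlog just before it starts. The argument of Lemma 2 therefore gives
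$$\sqrt{R\,\nu mp_m}\ge p_m(\nu\alpha'm-B).$$
If $B\le\nu\alpha'm/2$, then $R\ge cm^{1-\beta}$. Taking $m$ to be a small multiple of $\varepsilon^{-1/(\beta-1)}$ completes the proof. ∎
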